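\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\begin{center}
{\LARGE What the Cut Leaves Out:
\vskip0.4cm
Exact Formulas and Sharp Errors for Tail Probabilities of Compound Spliced Distributions}
\vskip0.7cm
Claude. Autonomous unpublished manuscript
\vskip0.7cm
{\Large Abstract:}
\end{center}

\noindent
Halperin expressed the tail probability $P(S>s)$ of a compound Poisson sum of spliced heavy-tailed losses as a real integral along a branch cut, up to terms asserted to be exponentially small. We give an exact real formula and determine the error of that integral. The losses may have any distribution below a junction point $x_0$. Above it they have a density that continues analytically, with power decay, to a half-plane, as power-law, lognormal and heavy-tailed Weibull densities do. The exact formula holds for every distribution of the number $N$ of losses. If the generating function of $N$ is entire, a truncated cut integral has an explicit error bound. If in addition $N$ is unbounded and log-concave and the junction is genuine, the error of the full integral, when absolutely convergent, is $O(P(bN>s))$ for every $b>x_0$ and for no $b<x_0$. For Poisson $N$, the three tails above, and a power-type mismatch between body and tail at $x_0$, the sign of the mismatch decides whether the integral converges for all $s$ or diverges for all $s$. In the convergent case the error oscillates, and we find its amplitude and phase. Finally, for a power-law density $x^{-\alpha}$, a fixed quantile level above $2/3$ and Poisson frequency tending to infinity, an accurate representation whose integrand stays bounded in $L^1$ exists exactly when $\alpha\le5/2$.

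\section{Introduction}

Capital requirements for operational and insurance risk are set by extreme percentiles of a random sum $S=X_1+\dots+X_N$. The losses $X_i$ are commonly given a spliced distribution, with a parametric heavy tail above a threshold $x_0$ and a separately fitted or empirical body below it. Simulation is expensive at such percentiles, so an analytical formula is useful, provided its error is known.

Halperin \cite{Halperin} proposed to fold the inversion contour onto the branch cut of the moment generating function (MGF). For Poisson $N$ with mean $\Lambda$ and a power-law density proportional to $x^{-\alpha}$, of total weight $\omega$, Eq.(36) of that paper reads, in units where $x_0=1$,
\begin{equation}\label{halperin}
P(S>s)\approx\frac1\pi\int_0^\infty e^{-sy+\Lambda\Psi(y)}
\sin\Big[\frac{\pi\omega\Lambda}{\Gamma(\alpha-1)}y^{\alpha-1}\Big]\frac{dy}{y}.
\end{equation}
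Here $1+\Psi$ is the real part of the single-loss MGF on the cut. The omitted terms are said to be exponentially small, and a similar integral is given for lognormal tails. The argument for (\ref{halperin}) estimates the omitted terms at a fixed point of the cut, and does not control their integral.

Exact real integrals are known when there is no separate body. Ramsay \cite{Ramsay08,Ramsay09} found them for fixed and random sums of shifted Pareto variables. Albrecher and Kortschak \cite{AK} gave related representations for Pareto claims, and Miles \cite{Miles} treated lognormal sums. For more general losses, the single-loss approximation \cite{BK} has been refined to expansions with finitely many terms \cite{BM,AHK}; see Refs.~\cite{Burov,CP} for recent approaches to sums with many terms. The closest rigorous method is that of Ercolani, Jansen and Ueltschi \cite{EJU}, who obtain large deviation asymptotics for lattice sums with weights analytic in a half-plane. We use the same kind of hypothesis and the same shape of contour. To our knowledge, none of these works decides when (\ref{halperin}) converges or finds its error for a spliced distribution.

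We address these questions for all tail densities that are analytic, with power decay, in a half-plane. Theorem~\ref{T1} gives an exact real formula for any body and any $N$. When $N$ has an entire generating function, it also bounds the error of the cut integral stopped at a finite point. For Poisson $N$ this bound is $e^{-s\log s+O(s)}$, with explicit constants. Theorem~\ref{T2} shows that at a genuine junction no analytic function of exponential type in a half-plane can improve the exponent $s\log s$. It needs no regularity of the body, and it gives the corresponding sharp scale for every unbounded log-concave $N$ with an entire generating function.

Theorem~\ref{T3} concerns Poisson $N$, a power-law, lognormal or heavy-tailed Weibull tail, and a body density that differs from the continued tail density by about $A(1-x)^{\kappa-1}/\Gamma(\kappa)$ as $x\uparrow1$. If $A>0$, the full cut integral diverges for every $s$. Thus (\ref{halperin}) is false for some bodies. If $A<0$, it converges, and the error oscillates with amplitude
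\[
\exp\big\{-s\big[\log s+\kappa\log\log s-\log(\Lambda|A|)-1+o(1)\big]\big\}.
\]
We obtain this amplitude up to a factor $1+o(1)$. The saddle points involved are of the kind used by de Bruijn \cite{deBruijn}, Hildebrand \cite{Hildebrand}, and Hildebrand and Tenenbaum \cite{HT} for the Dickman and Buchstab functions, and our calculation is modelled on theirs. The lower bound in Theorem~\ref{T2} adapts P\'olya's use of a theorem of Bohr \cite{Polya}.

In practice the percentile is fixed and the frequency may be large. Theorem~\ref{T4} treats this limit for Poisson $N$, power-law tails and quantile levels above $2/3$. A truncated cut integral remains accurate, with an integrand bounded in $L^1$, if $\alpha\le5/2$. For $\alpha>5/2$ no Laplace integral has both properties.

\section{Spliced distributions with an analytic tail}

Let $X_1,X_2,\dots\ge0$ be independent with law $F$. Let $N$ be independent of them, with $p_n=P(N=n)$ and $Q(z)=\sum p_nz^n$. Losses are measured in units of the threshold, so $x_0=1$. The letters $C,c$ denote positive constants that may change from line to line. We assume throughout:

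\medskip\noindent
{\bf (H)} {\it There are $a,\eta\in(0,1)$ and a function $g$, holomorphic on a neighbourhood of $\{\Re x\ge a\}$ and $O(|x|^{-1-\eta})$ on this half-plane, such that $F(dx)=g(x)\,dx$ on $(1,\infty)$. Moreover $\omega=F((1,\infty))>0$.}
\medskip

The body $F|_{[0,1]}$ is arbitrary and may have atoms. By a {\it standard tail} we mean that $g$ is a multiple of
\[
x^{-\alpha}\ \ (\alpha>1),\qquad x^{-1}e^{-(\log x-\mu_0)^2/2\sigma^2},\qquad\text{or}\qquad
x^{k-1}e^{-(x/\sigma)^k}\ \ (0<k<1).
\]
A standard tail satisfies (H) with a fixed $\eta$ and arbitrarily small $a$. Its behavior as $x\downarrow0$ also shows that $xg(x)$ does not extend to an entire function.

By reflection, $g$ is real on $[a,\infty)$. The {\it mismatch} between the body and the continued tail is the finite signed measure
\[
D(dx)=F|_{[0,1]}(dx)-g(x)1_{[a,1]}(x)\,dx .
\]
We call the junction {\it genuine} if $1\in\operatorname{supp}D$. For a power law this can always be arranged, by lowering $x_0$ to the least point above which $F$ has density $g$. That point is positive because $x^{-\alpha}$ is not integrable at zero.

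In Sect.~\ref{S:Poisson} only, we use a more specific condition:

\medskip\noindent
{\bf (J)} {\it On some interval $(d,1]$ the measure $D$ has a density $\delta$, and $\delta(1-u)\sim Au^{\kappa-1}/\Gamma(\kappa)$ as $u\downarrow0$, where $A\ne0$ and $\kappa>0$.}
\medskip

If the density $f$ of $F$ jumps at the junction, then $\kappa=1$ and $A=f(1-)-f(1+)$. If it is continuous with a kink, then $\kappa=2$ and $A=f'(1+)-f'(1-)$.

\section{Tail probabilities as real integrals}

\subsection{The MGF in the upper half-plane}

We work with $m(w)=\E e^{wX}$, initially for $\Re w\le0$. This is $M(-w)$ in the notation of Ref.~\cite{Halperin}, so our cut is the positive axis. On $\HH=\{\Im w\ge0\}$ define, for $a\le b\le1$,
\[
G_b(w)=i\int_0^\infty e^{iwt}g(b+it)\,dt .
\]
This function is holomorphic inside $\HH$. From (H) and $|e^{iwt}-e^{iw't}|\le\min(2,t|w-w'|)$ we get
\begin{equation}\label{Gbounds}
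|G_b(w)|\le C\min(1,1/\Im w),\qquad |G_b(w)-G_b(w')|\le C|w-w'|^\eta .
\end{equation}
By Plancherel's theorem, $G_b$ is square integrable on the real axis.

If $w\in\HH$ and $\Re w\le0$, then $|e^{w(x-b)}|\le1$ whenever $x-b$ lies in the first quadrant. We may therefore rotate the ray of integration, the arc of radius $r$ contributing $O(r^{-\eta})$, and obtain $\int_b^\infty e^{wx}g(x)\,dx=e^{bw}G_b(w)$. Hence $m$ continues to $\HH$, with the two expressions
\begin{equation}\label{m}
m(w)=\int_{[0,1]}e^{wx}F(dx)+e^wG_1(w)=\int e^{wx}D(dx)+e^{aw}G_a(w).
\end{equation}

Let $Z$ have the law of $X-1$ given $X>1$. Its MGF continues to $h=G_1/\omega$. Put
\[
J=\sup_{y\ge0}|h(y)|\ge1,\qquad V=\frac1\pi\int_0^\infty|\Im h(y)|\frac{dy}y .
\]
The integral converges at zero by (\ref{Gbounds}), and at infinity by the Cauchy--Schwarz inequality. We fix any number $\theta\ge1-\omega+\omega J$.

\subsection{A contour that leaves the cut}

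Let $\nu$ be a finite measure on $[0,\infty)$ without atoms. Suppose that $\Phi(it)=\int e^{itx}\nu(dx)$ for $t\ge0$, where $\Phi$ is continuous on $\HH$, holomorphic inside, and bounded on each half-strip $0\le\Re w\le Y$. Suppose also that $\Phi(w)=\Phi(0)+O(|w|^\eta)$ near zero. The inversion formula of Gil-Pelaez \cite{GP} states that
\[
\nu((s,\infty))=\frac{\Phi(0)}2+\frac1\pi\lim_{\epsilon\to0,\ r\to\infty}\Im\int_{i\epsilon}^{ir}e^{-sw}\Phi(w)\frac{dw}w .
\]
Replace the path by the quarter circle from $i\epsilon$ to $\epsilon$, followed by the segments through $Y$, $Y+ir$ and $ir$. The integral over the quarter circle tends to $-i\pi\Phi(0)/2$ and cancels the first term. The last segment contributes $O(1/r)$. Thus, for $s\ge0$ and $Y>0$,
\begin{equation}\label{contour}
\nu((s,\infty))=\frac1\pi\int_0^Ye^{-sy}\Im\Phi(y)\frac{dy}y
+\frac1\pi\Re\int_0^\infty\frac{e^{-s(Y+it)}\Phi(Y+it)}{Y+it}\,dt .
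\end{equation}

Take $\Phi=h^n$ with $n\ge1$. By (\ref{Gbounds}) the second integral tends to zero as $Y\to\infty$. Since $|\Im z^n|\le n|z|^{n-1}|\Im z|$, independent copies of $Z$ satisfy, for $u\ge0$,
\begin{equation}\label{excess}
P(Z_1+\dots+Z_n>u)=\frac1\pi\int_0^\infty e^{-uy}\Im[h(y)^n]\frac{dy}y,\qquad
\frac1\pi\int_0^\infty|\Im[h(y)^n]|\frac{dy}y\le VnJ^{n-1}.
\end{equation}
Both statements hold trivially for $n=0$. For a power law the first is Ramsay's representation \cite{Ramsay08}.

\subsection{Tail probability of a compound spliced distribution}

Let $U=\sum_{i\le N}\min(X_i,1)$ be the sum of the capped losses, and let $N'$ be the number of losses above $1$. Given $U$ and $N'$, the difference $S-U$ is a sum of $N'$ independent copies of $Z$. If $U>s$, then $S>s$. If $U\le s$, we apply (\ref{excess}) with $u=s-U$. On this event $N'\le s$, so Fubini's theorem gives
\begin{equation}\label{exact}
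P(S>s)=P(U>s)+\frac1\pi\int_0^\infty
\E\Big[e^{-(s-U)y}\Im[h(y)^{N'}];\,U\le s\Big]\frac{dy}y .
\end{equation}

Now let $Q$ be entire. Define the {\it cut integral} and its error by
\begin{equation}\label{I}
I_Y(s)=\frac1\pi\int_0^Ye^{-sy}\Im Q(m(y))\frac{dy}y,\qquad R_Y(s)=P(S>s)-I_Y(s).
\end{equation}
We allow $Y=\infty$ when the integral converges. By (\ref{m}), $Q(m(y))=\E[e^{Uy}h(y)^{N'}]$. So for finite $Y$ we have $R_Y(s)=\E\,r(s-U,N')$, where
\[
r(u,n)=P(Z_1+\dots+Z_n>u)-\frac1\pi\int_0^Ye^{-uy}\Im[h(y)^n]\frac{dy}y .
\]
For $u\ge0$, Eq.(\ref{excess}) turns $r$ into the integral over $(Y,\infty)$, where $e^{-uy}\le e^{-uY}$. For $u<0$ the same inequality holds on $(0,Y)$, and the probability equals $1\le e^{-uY}$. In both cases
\[
|r(u,n)|\le e^{-uY}(1+VnJ^{n-1}).
\]
Finally $U\le N$, and $\E[N'J^{N'-1}\mid N]\le\omega N\theta^{N-1}$ because $N'$ is conditionally binomial. These bounds also justify the exchange of expectation and integral. We have proved the following.

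\begin{theorem}\label{T1}
Assume {\rm(H)}. Eq.(\ref{exact}) holds, with an absolutely convergent integral, for every law of $N$ and every $s\ge0$. If $Q$ is entire, then for all $s\ge0$ and $0<Y<\infty$,
\begin{equation}\label{bound}
|R_Y(s)|\le e^{-sY}B(Y),\qquad B(Y)=Q(e^Y)+\omega Ve^YQ'(\theta e^Y).
\end{equation}
In particular, if $N$ is Poisson with mean $\Lambda$, $s>\Lambda\theta$ and $Y=\log(s/(\Lambda\theta))$, then
\[
|R_Y(s)|\le(1+Vs)\,e^{-\Lambda}\Big(\frac{e\Lambda\theta}{s}\Big)^s .
\]
\end{theorem}

The bound depends on the body only through its total weight. When there is no body, $U=N'=N$, and for a Poisson sum with a power-law tail (\ref{exact}) reduces to the intermediate Eq.(29) of Ref.~\cite{Halperin}. That equation treats more than $s$ losses as certain to exceed $s$, which is no longer so when a body is present.

\subsection{The power-law case}

Write $\beta=\alpha-1$, so that $g(x)=\omega\beta x^{-1-\beta}$. Eq.(\ref{m}) and Laplace inversion give
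\begin{equation}\label{ImPareto}
\Im m(y)=\frac12\int_{-\infty}^\infty e^{(1+it)y}g(1+it)\,dt=\frac{\pi\omega y^\beta}{\Gamma(\beta)}\qquad(y>0)
\end{equation}
for every $\beta>0$, integers included. Thus for Poisson $N$ the integral $I_\infty(s)$ is the right side of (\ref{halperin}). Since $\Im h(y)=\pi e^{-y}y^\beta/\Gamma(\beta)$, the constants in Theorem~\ref{T1} satisfy
\begin{equation}\label{constants}
V=1,\qquad J\le\beta\int_0^\infty\frac{dt}{(1+t^2)^{(1+\beta)/2}}
=\frac{\sqrt\pi\,\Gamma(1+\beta/2)}{\Gamma((1+\beta)/2)} .
\end{equation}

\section{Size of the error for an arbitrary body}

In this section $Q$ is entire and $N$ is unbounded. We compare the error with $P(bN>s)$, the tail probability obtained when every loss equals a constant $b$.

\subsection{Upper bound}

Suppose that $N$ is log-concave: its support is an interval of integers, on which $r_n=p_n/p_{n+1}$ is nondecreasing. Since $Q$ is entire, $r_n\to\infty$. For large $n$ put $Y_n=\log(r_n/(2\theta))>0$. We have $p_kr_n^k\le p_nr_n^n$ for all $k$, so both $Q(r_n/2)$ and $(r_n/2)Q'(r_n/2)$ are at most $2p_nr_n^n$. Therefore
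\begin{equation}\label{lc}
e^{-nY_n}B(Y_n)\le2(1+V)(2\theta)^np_n .
\end{equation}
With $n=\lfloor s\rfloor$, this bounds $|R_{Y_n}(s)|$.

If $I_\infty(s_0)$ converges absolutely for some $s_0\ge0$, then $|I_\infty(s)-I_Y(s)|\le Ce^{-(s-s_0)Y}$ for $s\ge s_0$. As $B\ge1$, it follows that $|R_\infty(s)|\le Ce^{-(s-s_0)Y}B(Y)$. Hence (\ref{lc}) with $n=\lfloor s-s_0\rfloor$ bounds $|R_\infty(s)|$ up to a constant.

Let $b>1$ and $k=\lfloor s/b\rfloor+1$. For either choice of $n$ we have $n-k\sim(1-1/b)s$ and $p_n\le p_kr_k^{-(n-k)}$. Since $r_k\to\infty$ and $p_k\le P(bN>s)$, the right side of (\ref{lc}) is $o(P(bN>s))$.

\subsection{Lower bound}

Now drop log-concavity, and let the junction be genuine. We use the three lemmas of Appendix A. Let $H$ be holomorphic in a right half-plane with $|H(s)|\le Ce^{\tau|s|}$ there. Suppose, for a contradiction, that for some $0<b<1$ and a large $s_1$,
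\[
|P(S>s)-H(s)|\le CP(bN>s)\qquad(s\ge s_1).
\]
For $\Re w<-\tau$ we have
\[
\frac{Q(m(w))-1}w=\int_0^{s_1}e^{ws}P(S>s)\,ds+\int_{s_1}^\infty e^{ws}\big[P(S>s)-H(s)\big]ds+\int_{s_1}^\infty e^{ws}H(s)\,ds .
\]
The first two terms are entire, because $\int_0^\infty e^{\xi s}P(bN>s)\,ds=(Q(e^{b\xi})-1)/\xi$ is finite for all $\xi>0$. By Lemma~\ref{Lrot}, the third continues to $\Im w>\tau$ and is $O(e^{s_1\Re w})$ for $\Im w\ge\tau+1$. Since $Q(r)$ outgrows every power of $r$, we conclude that
\begin{equation}\label{Qupper}
|Q(m(w))|\le C|w|\,Q(e^{b\Re w})\qquad(\Re w\ge1,\ \Im w\ge\tau+1).
\end{equation}

We show that $m$ grows too fast for this. Fix $b'$ with $\max(a,b)<b'<1$. Let $c_0$ be the constant in Lemma~\ref{Lbohr}, choose $\ell$ with $e^{-b'\ell}\le c_0/4$, and set $t_0=\tau+1+2\ell$. By Lemma~\ref{Lgrowth}, the continuous function $e^{-b'\xi}|m(\xi+it_0)|$ is unbounded on $[0,\infty)$. So there are points $\xi_j\to\infty$ where it is at least $1$ and equals its maximum over $[0,\xi_j]$. With $M_j=|m(\xi_j+it_0)|$ and $w_j=\xi_j-\ell+it_0$, this gives
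\[
M_j\ge e^{b'\xi_j},\qquad |m(w_j)|\le c_0M_j/4 .
\]
Apply Lemma~\ref{Lbohr} to $m(w_j+z)-m(w_j)$. The image under $m$ of the disc $|w-w_j|\le2\ell$ contains a circle with centre $m(w_j)$ and radius at least $3c_0M_j/4$. This circle surrounds the point $c_0M_j/2$. The maximum principle for $Q$ and (\ref{Qupper}) now give
\[
Q\big(\tfrac12c_0e^{b'\xi_j}\big)\le Q\big(\tfrac12c_0M_j\big)\le C\xi_j\,Q\big(e^{b(\xi_j+\ell)}\big).
\]
But $Q(r)/r$ is increasing for large $r$. Hence $e^{(b'-b)\xi_j}\le C\xi_j$, which is impossible.

Together, the two bounds locate the critical value of $b$ at the junction point.

\begin{theorem}\label{T2}
Assume {\rm(H)}, and let $N$ be unbounded with $Q$ entire.
\begin{enumerate}
\item[(i)] If $N$ is log-concave, there is a cutoff $Y(s)$ such that $R_{Y(s)}(s)=o(P(bN>s))$ for every $b>1$. The same holds for $R_\infty(s)$ if $I_\infty$ converges absolutely at some point.
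\item[(ii)] If the junction is genuine, then for every $0<b<1$ and every function $H$ holomorphic and of exponential type in a right half-plane,
\[
\limsup_{s\to\infty}\frac{|P(S>s)-H(s)|}{P(bN>s)}=\infty .
\]
\end{enumerate}
\end{theorem}

Part (ii) covers every absolutely convergent Laplace integral $\int_{[0,\infty)}e^{-sy}\rho(dy)$. So no change of the weight multiplying $e^{-sy}$ in (\ref{halperin}) makes it an exact, absolutely convergent formula. For Poisson $N$ we have $\log P(bN>s)\sim-(s/b)\log s$. At a genuine junction, whenever $I_\infty$ converges absolutely, it follows that
\[
\limsup_{s\to\infty}\frac{\log|R_\infty(s)|}{s\log s}=-1 .
\]

\section{The error for a compound Poisson distribution}\label{S:Poisson}

From now on $N$ is Poisson with mean $\Lambda$. We write $K=\Lambda(m-1)$, so that $Q(m)=e^K$.

\subsection{The error as a vertical integral}

Let $d\in(a,1]$ be such that $F$ has a density in $L^p$ on $(d,1]$, for some $p\in(1,2]$. This is vacuous for $d=1$. Under (J) it holds for some $d<1$, with $p$ close to $1$. Put
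\[
K_d(w)=\Lambda\Big(\int_{[0,d]}e^{wx}F(dx)-1\Big).
\]
The measure $P(S\in\cdot\,,\ \text{some loss exceeds }d)$ has no atoms, and its transform is $e^K-e^{K_d}$. Since $K_d$ is real on the cut, Eq.(\ref{contour}) yields
\begin{equation}\label{vertical}
R_Y(s)=P(S>s,\ \text{no loss exceeds }d)+\frac1\pi\Re\int_0^\infty e^{-sw}\big(e^{K(w)}-e^{K_d(w)}\big)\frac{dt}w,
\end{equation}
where $w=Y+it$. By Markov's inequality, the first term is at most $e^{K_d(Y)-sY}$. For the second we use
\begin{equation}\label{HY}
|e^K-e^{K_d}|\le|K-K_d|\,e^{\max(\Re K,\Re K_d)},\qquad
\int_0^\infty|K(w)-K_d(w)|\frac{dt}{|w|}\le C\Lambda e^Y(1+1/Y).
\end{equation}
To verify the last bound, write $K-K_d=\Lambda\int_{(d,1]}e^{wx}F(dx)+\Lambda e^wG_1(w)$. Both terms have norm at most $C\Lambda e^Y$ in $L^{p/(p-1)}(dt)$, the first by the Hausdorff--Young inequality and the second by (\ref{Gbounds}). The $L^p(dt)$ norm of $1/w$ is $CY^{1/p-1}$, and H\"older's inequality applies.

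\subsection{Convergence and divergence}

For the rest of this section $\Lambda$ is fixed, (J) holds, and $d<1$. Let $L(w)=\Lambda\int e^{wx}D(dx)$. By (\ref{m}),
\begin{equation}\label{KL}
K(w)-L(w)=\Lambda\big(e^{aw}G_a(w)-1\big).
\end{equation}
Substitute $x=1-u$ in $L$ and compare with $w^{-\kappa}=\int_0^\infty e^{-wu}u^{\kappa-1}du/\Gamma(\kappa)$. Bounding the difference by absolute values, we get
\begin{equation}\label{Watson}
e^{-w}L(w)=\Lambda Aw^{-\kappa}+o(\xi^{-\kappa}),\qquad w=\xi+it,\quad\xi\to\infty,
\end{equation}
uniformly in real $t$. In particular $\Re K(y)\sim\Lambda Ae^yy^{-\kappa}$ on the cut. If $A<0$, then $I_\infty(s)$ converges absolutely for every $s$.

Let $A>0$, and suppose that $xg(x)$ does not extend to an entire function. Differentiating (\ref{excess}) with $n=1$ gives
\[
\Lambda g(x)=\frac1\pi\int_0^\infty e^{-xy}\Im K(y)\,dy\qquad(x>1).
\]
If $\sin\Im K(y)$ decayed faster than every exponential, then by continuity so would $\Im K(y)-k\pi$ for some integer $k$. Then $\Lambda g(x)-k/x$ would be entire, which we have excluded. Hence $|\sin\Im K(y_j)|\ge e^{-C_1y_j}$ for some $C_1$ and some $y_j\to\infty$.

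By (\ref{Gbounds}) and (\ref{KL}), $|\Im K(y)-\Im K(y_j)|\le Ce^{y_j}|y-y_j|^\eta$ for $|y-y_j|\le1$. So for a large $C_2$ the sine keeps its sign and half its size on $[y_j,y_j+e^{-C_2y_j}]$. For large $j$, this interval contributes at least $\exp(e^{y_j/2}-Cy_j)$ in absolute value to (\ref{I}). Thus $I_Y(s)$ is unbounded in $Y$, for every $s$.

\subsection{The saddle point}

Assume now that $a<\eta/3$. In the sector $|t|\le2\xi$, for large $\xi$, Eq.(\ref{Watson}) allows us to write
\[
L=\Lambda Ae^{\phi},\qquad\phi(w)=w-\kappa\log w+\varepsilon(w),
\]
where $\varepsilon$ is holomorphic, real on the real axis, and tends to zero. Cauchy's estimates give $\varepsilon^{(j)}=o(\xi^{-j})$ for $|t|\le\xi$. Integrating $\varepsilon''$ from the real axis, we find $\Im\varepsilon'=o(t/\xi^2)$. Therefore, for large $\xi$,
\begin{equation}\label{monotone}
\partial_t\log|L(\xi+it)|=-\Im\phi'=-\frac{\kappa t}{|w|^2}+o\Big(\frac t{\xi^2}\Big)\le-\frac{\kappa t}{3\xi^2}\qquad(0\le t\le\xi).
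\end{equation}

Let $\vartheta=0$ if $A>0$ and $\vartheta=\pi$ if $A<0$. Set
\[
w_s^0=\log\frac s{\Lambda|A|}+\kappa\log\log s+i\vartheta .
\]
On the disc $|w-w_s^0|\le1$ we have $L'(w)/s=\exp(w-w_s^0+o(1))$. By Rouch\'e's theorem, for large $s$ the equation $L'(w)=s$ has exactly one root $w_s$ in this disc, and $w_s=w_s^0+o(1)$. The root is simple, and hence continuous in $s$. If $A>0$ it is real, by symmetry.

Write $w_s=\xi+it_s$, so that $\xi\sim\log s$. Since $\phi'\to1$ and $\phi'',\phi'''\to0$,
\begin{equation}\label{local}
L^{(j)}(w_s+iv)=se^{iv}(1+o(1))\qquad(0\le j\le3,\ |v|\le4).
\end{equation}
Other saddle points lie near $w_s+2\pi ik$ and have almost the same height. We must show that $w_s$ dominates the whole half-line. Precisely, we claim that with $v=t-t_s$,
\begin{equation}\label{dominance}
\Re L(\xi+it)\le\Re L(w_s)-cs\min(v^2,\xi^{-2})\qquad(t\ge0).
\end{equation}
There are four ranges, which cover $t\ge0$ because $0\le t_s<4$.
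\begin{itemize}
\item For $|v|\le1$, the function $v\mapsto\Re L(w_s+iv)$ has derivative zero at $v=0$. By (\ref{local}), its second derivative is at most $-s/2$.
\item For $1\le|v|\le4$, Eq.(\ref{local}) gives $\Re L\le0.6s$, whereas $\Re L(w_s)\sim s$.
\item For $t_s+4\le t\le\xi$, integrating (\ref{monotone}) gives $|L(\xi+it)|\le|L(w_s)|e^{-2\kappa/\xi^2}$. Moreover $L(w_s)=s/\phi'(w_s)$ has argument $O(\xi^{-2})$, so $|L(w_s)|=(1+O(\xi^{-4}))\Re L(w_s)$.
\item For $t\ge\xi$, Eq.(\ref{Watson}) gives $|L(\xi+it)|\le(2^{-\kappa/2}+o(1))s$.
\end{itemize}
This proves (\ref{dominance}).

We now evaluate (\ref{vertical}) at $Y=\xi$. Put $\Omega(s)=K(w_s)-sw_s$, and choose $\gamma$ with $1/3<\gamma<(1-a)/2$. On the line of integration, $|K-L|\le s^{a+o(1)}$ by (\ref{KL}), and $\Re K_d\le K_d(\xi)\le s^{d+o(1)}$. In particular $K(w_s)\sim s$.

For $|v|\ge s^{-\gamma}$, Eq.(\ref{dominance}) and $a<1-2\gamma$ show that $\Re K$ and $\Re K_d$ are both at most $\Re K(w_s)-cs^{1-2\gamma}$. By (\ref{HY}), this range contributes $O(s^2\exp(\Re\Omega-cs^{1-2\gamma}))$. The probability in (\ref{vertical}), and the term $e^{K_d}$ on $|v|\le s^{-\gamma}$, contribute $O(e^{\Re\Omega-s/2})$.

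On $|v|\le s^{-\gamma}$, the function $K-L$ varies by at most $s^{a-\gamma\eta+o(1)}=o(1)$, by (\ref{Gbounds}) and (\ref{KL}). The cubic Taylor remainder of $L$ is $O(s^{1-3\gamma})=o(1)$. Uniformly in this range, therefore,
\[
\frac{e^{K(w)-sw}}w=\frac{1+o(1)}{\log s}\,e^{\Omega(s)-L''(w_s)v^2/2},\qquad L''(w_s)\sim s .
\]
If $A<0$, the Gaussian integrates to $\sqrt{2\pi/s}\,(1+o(1))$. If $A>0$, only $v\ge0$ occurs and we get half of this.

When $A<0$ we also have $\Re K(y)\le0$ for $y\ge\xi$. Then $|I_\infty(s)-I_\xi(s)|\le e^{-s\xi}=O(e^{\Re\Omega-s/2})$, so the cutoff can be removed. The results of this section are collected below.

\begin{theorem}\label{T3}
Let $N$ be Poisson with fixed mean $\Lambda$. Assume {\rm(J)}, and {\rm(H)} with $a<\eta/3$, which is possible for every standard tail. With $w_s$ and $\vartheta$ as above, the function $\Omega(s)=K(w_s)-sw_s$ satisfies, as $s\to\infty$,
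\[
\Omega(s)=-s\big[\log s+\kappa\log\log s-\log(\Lambda|A|)-1+i\vartheta+o(1)\big].
\]
\begin{enumerate}
\item[(i)] If $A<0$, then $I_\infty(s)$ converges absolutely for every $s$, and
\[
P(S>s)=I_\infty(s)+\sqrt{\frac2{\pi s}}\;\frac{e^{\Re\Omega(s)}}{\log s}\,\big[\cos\Im\Omega(s)+o(1)\big].
\]
\item[(ii)] If $A>0$, then $w_s$ is real, and
\[
P(S>s)=I_{w_s}(s)+\frac1{\sqrt{2\pi s}}\;\frac{e^{\Re\Omega(s)}}{\log s}\,\big[\cos\Im\Omega(s)+o(1)\big].
\]
If also $xg(x)$ does not extend to an entire function, as for every standard tail, then $I_\infty(s)$ diverges for every $s$.
\end{enumerate}
\end{theorem}

In case (i), $\Im\Omega(s)$ is continuous and asymptotic to $-\pi s$. The error therefore changes sign at least $(1-o(1))s$ times on $[0,s]$. The moments of the body govern the algebraic corrections to the tail probability in Ref.~\cite{Halperin}. The validity of the integral itself is decided instead by the body just below the threshold.

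\section{Fixed percentile and large frequency}

Let $F$ be fixed, with a power-law tail and any body, and put $\beta=\alpha-1$. Fix $0<q<1/3$, let $s_q=\inf\{s:P(S>s)\le q\}$, and let $\Lambda\to\infty$. Constants in this section do not depend on $\Lambda$ or $s$.

The series for the incomplete gamma function gives, as $w\to0$ in $\HH$, with $\arg(-w)\in[-\pi,0]$,
\begin{equation}\label{smallw}
m(w)-1=\begin{cases}
-\omega\Gamma(1-\beta)(-w)^\beta+O(|w|),&\beta<1,\\
-\omega w\log(-w)+\mathrm{const}\cdot w+O(|w|^2),&\beta=1,\\
\mu w+\omega|\Gamma(1-\beta)|(-w)^\beta+O(|w|^2),&1<\beta<2,
\end{cases}
\end{equation}
where $\mu=\E X$.

We use the classical stable and normal limit theorems \cite{Feller,Zolotarev}. If $\beta<1$, then $S/\Lambda^{1/\beta}$ converges in law to a positive stable variable. If $\beta=1$, then $S/\Lambda-\omega\log\Lambda$ converges in law. If $\beta>1$, put $\beta_*=\min(\beta,2)$. Then $(S-\mu\Lambda)/\sigma_\Lambda$ converges in law, for a suitable scale $\sigma_\Lambda$, to a variable $W$ with a positive density and
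\[
\E e^{wW}=\exp\big((-w)^{\beta_*}\big)\quad(\Re w\le0),\qquad P(W>0)=1-1/\beta_* .
\]
For $\beta<2$ the scale is a constant multiple of $\Lambda^{1/\beta}$. It follows that $(s_q-\mu\Lambda)/\sigma_\Lambda\to x_q$, where $P(W>x_q)=q$. For $\beta=3/2$ we have $x_q>0$, because $q<1/3$.

\subsection{The range $\alpha\le5/2$}

If $\beta\le1$, then $s_q/\Lambda\to\infty$. With $Y=1$, Eq.(\ref{bound}) gives $|R_Y(s)|\le e^{C\Lambda-s}\le e^{-s/2}$ for $s\ge s_q$ and large $\Lambda$.

Let $1<\beta\le3/2$, and write $w=y+it=|w|e^{i\psi}$ with $0\le\psi\le\pi/2$. Then $\Re(-w)^\beta=|w|^\beta\cos(\beta(\pi-\psi))$. This is at most $-c|w|^\beta$ if $\beta<3/2$. If $\beta=3/2$, it equals $-|w|^{3/2}\sin(3\psi/2)\le-ct^{3/2}$. By (\ref{smallw}), there is $r>0$ such that for $|w|\le r$,
\begin{equation}\label{Rem}
\Re m(y+it)-1\le\begin{cases}\mu y-cy^\beta,&1<\beta<3/2,\\ \mu y+Cy^2,&\beta=3/2.\end{cases}
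\end{equation}
Since $Z$ has a density, $\sup_{t\ge r/2}|h(it)|<1$. For $t\ge r/2$ and small $y$, Eqs.(\ref{Gbounds}) and (\ref{m}) then give
\[
|m(y+it)|\le e^y\big(1-\omega+\omega|h(it)|+Cy^\eta\big)\le1 .
\]
The right side of (\ref{Rem}) is nonnegative for small $y$, so (\ref{Rem}) holds for all small $y$ and all $t\ge0$. Also $\Re K_1(y+it)\le\Lambda((1-\omega)e^y-1)\le0$ for small $y$.

Apply (\ref{vertical}) and (\ref{HY}) with $d=1$, and let $s\ge s_q$ with $\Lambda$ large. If $1<\beta<3/2$, take $Y$ small and fixed. Since $s_q\sim\mu\Lambda$,
\[
|R_Y(s)|\le C\Lambda\exp\big(-(s-\mu\Lambda)Y-c\Lambda Y^\beta\big)\le e^{-c's}.
\]
If $\beta=3/2$, take $Y=\Lambda^{-1/2}$. Since $s_q-\mu\Lambda\ge c\Lambda^{2/3}$,
\[
|R_Y(s)|\le C\Lambda^{3/2}\exp\big(-(s-\mu\Lambda)\Lambda^{-1/2}\big)\le\exp(-c'\Lambda^{1/6}).
\]

To measure cancellation in the integral, define
\[
\|I_Y\|=\int_0^Ye^{-s_qy}\,|\Im e^{K(y)}|\,\frac{dy}y .
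\]
Substitute $u=\Lambda^{1/\beta}y$. By (\ref{ImPareto}), $|\Im e^K|\le Cu^\beta e^{\Re K}$. By (\ref{smallw}), (\ref{Rem}) and the behavior of $s_q$, on $[0,Y]$ we have
\[
\Re K(y)-s_qy\le\begin{cases}
Cu^\beta-cu,&\beta<1,\\
Cu-\omega u\log u,&\beta=1,\\
Cu-cu^\beta,&1<\beta<3/2,\\
C-cu,&\beta=3/2.
\end{cases}
\]
The exponential of each right side is integrable against $u^{\beta-1}du$ on $(0,\infty)$. Hence $\|I_Y\|\le C$.

\subsection{The range $\alpha>5/2$}

Let $\rho_\Lambda$ be signed measures on $[0,\infty)$ with $\int e^{-s_qy}|\rho_\Lambda|(dy)\le C$. Suppose that, along a sequence $\Lambda\to\infty$, their Laplace transforms differ from $P(S>s)$ by $o(1)$, uniformly on $s\ge s_q$. The functions
\[
x\mapsto\int e^{-(s_q+\sigma_\Lambda x)y}\rho_\Lambda(dy)
\]
are holomorphic and uniformly bounded on $\Re x>0$. For real $x>0$ they tend to $P(W>x_q+x)$. By Montel's theorem, $P(W>x)$ extends to a bounded holomorphic function on $\Re x>x_q$.

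With $x_1=x_q+1$ and $\Re w<0$, we have
\[
\frac{\exp((-w)^{\beta_*})-e^{x_1w}}w=\int_{x_1}^\infty e^{wx}P(W>x)\,dx-\int_{-\infty}^{x_1}e^{wx}P(W\le x)\,dx .
\]
The last integral is entire, because $W$ has all negative exponential moments, and it is $O(e^{x_1\Re w})$ for $\Re w\ge1$. Lemma~\ref{Lrot} with $\tau=0$ applies to the other integral. Continuing to $w=\xi+i$, we get $\Re(-w)^{\beta_*}\le C\xi$ for large $\xi$. This is impossible: $\Re(-w)^{\beta_*}\sim\xi^{\beta_*}\cos\pi\beta_*$, and the cosine is positive for $3/2<\beta_*\le2$. We arrive at the following threshold.

\begin{theorem}\label{T4}
Let $F$ be fixed, with a power-law tail of exponent $\alpha>1$ and any body. Let $N$ be Poisson with mean $\Lambda$, and fix $0<q<1/3$.
\begin{enumerate}
\item[(i)] If $\alpha<5/2$, there are $Y,c,C>0$ such that, for all large $\Lambda$, $\|I_Y\|\le C$ and $|R_Y(s)|\le e^{-cs}$ for all $s\ge s_q$.
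\item[(ii)] If $\alpha=5/2$, the same holds with $Y=\Lambda^{-1/2}$ and the error bound $\exp(-c\Lambda^{1/6})$.
\item[(iii)] If $\alpha>5/2$, then for any signed measures $\rho_\Lambda$ on $[0,\infty)$ with $\int e^{-s_qy}|\rho_\Lambda|(dy)$ bounded,
\[
\liminf_{\Lambda\to\infty}\ \sup_{s\ge s_q}\Big|P(S>s)-\int e^{-sy}\rho_\Lambda(dy)\Big|>0 .
\]
\end{enumerate}
\end{theorem}

The threshold comes from the factor $\cos\pi\beta$, which is familiar from integral representations of stable laws \cite{Zolotarev}. Part (iii) does not rule out an accurate cut integral for $\alpha>5/2$. It shows that such accuracy requires unbounded cancellation as $\Lambda$ grows.

\section{An example from operational risk}

The numerical example of Ref.~\cite{Halperin} has $\alpha=2.2$, $\Lambda=20$ and $\omega=0.35$. For $s\ge1$, the largest loss alone gives $P(S>s)\ge1-\exp(-7s^{-1.2})$. So the 99.9\% Value at Risk exceeds $1500$ in units of $x_0$.

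By (\ref{constants}), $V=1$ and $J<1.67$, and we may take $\theta=5/4$. Stopping the integral (\ref{halperin}) at $Y=4$, we obtain from (\ref{bound})
\[
|R_4(s)|\le(1+7e^4)\exp(25e^4-20-4s)<10^{-2000}\qquad(s\ge1500),
\]
whatever the body may be. The cutoff cannot be dropped in general. With the same parameters and a uniform body on $[0,1]$, we have $\kappa=1$ and $A=0.65-0.42>0$, and the full integral diverges.

\section{Summary}

For spliced losses satisfying (H), we have obtained an exact real formula for the compound tail probability. When the number of losses has an entire generating function, the truncated cut integral has an explicit error bound. For Poisson sums with a genuine junction the sharp exponent is $s\log s$. Under (J) and for standard tails, we have also found when the full integral converges, and an asymptotic formula for the error. For power-law tails at a fixed high percentile and large Poisson frequency, the behavior changes at $\alpha=5/2$. Counts whose generating function has a finite radius of convergence, such as the negative binomial, are covered by the exact formula (\ref{exact}) but not by our error estimates.

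\section*{Appendix A: Three facts from complex analysis}

\begin{lemma}\label{Lrot}
Let $H$ be holomorphic near $\{\Re s\ge s_1\}$, with $|H(s)|\le Ce^{\tau|s|}$ there and $\tau\ge0$. Then $\int_{s_1}^\infty e^{ws}H(s)\,ds$ continues from $\{\Re w<-\tau,\ \Im w>\tau\}$ to $\{\Im w>\tau\}$. The continuation is $O(e^{s_1\Re w})$ for $\Im w\ge\tau+1$.
\end{lemma}

\begin{proof}
For $w$ in the first region, the integrand decays exponentially when $s-s_1$ lies in the first quadrant. Rotating the ray gives $ie^{s_1w}\int_0^\infty e^{iwt}H(s_1+it)\,dt$, which has the stated properties.
\end{proof}

\begin{lemma}\label{Lgrowth}
Assume {\rm(H)} with a genuine junction. If $a<b<1$ and $t_0\ge0$, then $e^{-b\xi}m(\xi+it_0)$ is unbounded on $\xi\ge0$.
\end{lemma}

\begin{proof}
This is the usual Phragm\'en--Lindel\"of argument for the support of a measure. The function
\[
\varphi(z)=\int_{(b,1]}e^{z(x-b)+it_0x}D(dx)
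\]
is entire of exponential type and bounded on $\Re z\le0$. By (\ref{m}), $e^{-b\xi}m(\xi+it_0)=\varphi(\xi)+O(1)$ for $\xi\ge0$. If this were bounded, the Phragm\'en--Lindel\"of principle would bound $\varphi$ in both right quadrants, so $\varphi$ would be constant. It tends to zero along the negative axis, so it would vanish. Uniqueness of Fourier transforms would then give $D=0$ on $(b,1]$, contrary to $1\in\operatorname{supp}D$.
\end{proof}

\begin{lemma}[Bohr; see Ref.~\cite{Polya}]\label{Lbohr}
There is an absolute constant $c_0\in(0,1)$ with the following property. Let $\varphi$ be holomorphic on $|z|\le2\ell$, with $\varphi(0)=0$ and $\max_{|z|=\ell}|\varphi(z)|\ge M>0$. Then the image of this disc contains a circle $|\zeta|=r$ with $r\ge c_0M$.
\end{lemma}

\end{document}
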